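# Under-relaxed self-adaptive step sizes beat the $1/N$ rate without inertia for split feasibility and smooth convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the relaxation factor in the self-adaptive (Polyak-type) step size can accelerate the iteration by itself. We construct two deterministic gradient methods without inertia. They apply to every convex function on a real Hilbert space that has a Lipschitz gradient and a minimizer, including the proximity function of a consistent split feasibility problem. The first uses the optimal value, never exceeds Polyak's step, and has best-iterate error $O(N^{-p})$, where $p=\log_2(1+\sqrt2)\approx1.2716$. The second uses only gradients, never passes the line minimum, and decreases both the objective and the distance to every solution at every step. Its last-iterate error is $O(N^{-q})$, where $q=2p/(1+p)\approx1.1195$. Both can be run from an underestimate of the Lipschitz constant, at the cost of a factor polylogarithmic in the underestimation ratio. Polyhedral examples of dimension $O(N)$ give two limits. Relaxation factors in a fixed interval $[\sigma,2]$, $\sigma>0$, cannot beat the order $1/N$, and gradient steps that never pass the line minimum cannot beat $N^{-4/3}$.

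**KEYWORDS:** adaptive step size, Fejér monotonicity, monotone gradient descent, silver step sizes, split feasibility problem

**MSC Classification:** 47J25; 65K05; 90C25; 90C60

## 1 | INTRODUCTION

The split feasibility problem (SFP) of Censor and Elfving [1] is to
$$\text{find } x\in C \text{ such that } Ax\in Q, \tag{1}$$
where $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ are closed convex sets in real Hilbert spaces and $A$ is bounded and linear. It is the basic case of Moudafi's split monotone variational inclusion problem [2]. Byrne's CQ algorithm [3] requires a bound on $\|A\|$. López et al. [4] removed this requirement with a step size of Polyak's type [5].

When (1) is consistent, its solutions are the minimizers of the proximity function [6]
$$f(x)=\tfrac12\|(I-P_C)x\|^2+\tfrac12\|(I-P_Q)Ax\|^2, \tag{2}$$
whose optimal value is $f^*=0$. The self-adaptive iteration for $f$ is
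$$x_{n+1}=x_n-\lambda_n\nabla f(x_n),\qquad \lambda_n=\sigma_n\frac{2(f(x_n)-f^*)}{\|\nabla f(x_n)\|^2}. \tag{3}$$
For relaxation factors $\sigma_n\in(0,1)$ it is Fejér monotone: no step increases the distance to any solution.

Yao et al. [7] and Zhou, Tan and Li [8] carried this step size over to split monotone inclusions. In both papers the step size avoids the operator norm, while an inertial term is meant to supply speed. For an SFP with $C=\mathcal H_1$, both algorithms of [8] reduce to (3) once the inertial and hybrid steepest descent terms are removed. The two papers differ in one detail: [7] assumes $\liminf\sigma_n>0$, whereas [8] asks only for $\sigma_n\in(0,1)$. This suggests a question.

*Can the choice of $\sigma_n\in(0,1)$ alone improve the worst-case rate, and does a positive lower bound on $\sigma_n$ matter?*

The known guarantee for Polyak's step on smooth convex functions is $O(1/N)$ [9]. He et al. [10] proved that this order is tight for a constant factor, although their slow orbit is unstable when that factor is below one. Relaxed line searches are observed to be much faster on quadratics [11, 12]. On general convex functions, however, the classical line search and Polyak-type rules have not improved the textbook rate; see the survey [13].

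Acceleration by step sizes has instead come from long steps that may increase the objective [14, 15]. The silver schedule of Altschuler and Parrilo [15] has error $O(N^{-p})$ at selected indices, and Zhang, Lee, Du and Chen [16] obtained $O(N^{-q})$ at all indices. Here
$$\rho=1+\sqrt2,\qquad p=\log_2\rho,\qquad q=\frac{2p}{1+p}.$$
Recent preprints go beyond $p$ with adaptive or random steps [17–19] and treat unknown smoothness constants [20]. A schedule fixed in advance must give up monotonicity in order to accelerate. It needs steps above $2/L$, where $L$ is the Lipschitz constant of the gradient, and each such step increases both the objective and the distance to the solution on some quadratic.

We show that adaptive steps need not give up either property. Our contribution has three parts.

1. For every smooth convex function with a minimizer and known optimal value, a deterministic choice of $\sigma_n\in(0,\frac12]$ gives (3) the best-iterate rate $O(N^{-p})$ (Theorem 1).
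2. Without the optimal value, steps that satisfy Armijo's condition, stop short of the line minimum and are Fejér monotone give the last-iterate rate $O(N^{-q})$ (Theorem 2). Both methods have norm-free versions (Theorem 3).
3. Factors in a fixed interval $[\sigma,2]$, $\sigma>0$, cannot beat $1/N$ (Theorem 6). Steps that never pass the line minimum cannot beat $N^{-4/3}$ (Theorem 7). These bounds use dimension $O(N)$ and hold even for steps chosen with full knowledge of the problem.

We know of no earlier gradient method without inertia that beats $1/N$ on all smooth convex functions and is monotone at every step in either sense. Inertial methods reach $O(N^{-2})$ [21]; our subject is what the step size can do alone.

We borrow the silver steps from [15], the unweighted form of our concatenation inequality from [22, 23], and the idea of repeating silver blocks from [16]. The new ingredients are a rule that replaces an unsafe step by a smaller block of the same total length, and a weighted estimate of the cost of these replacements.

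Section 2 gives the tools and Section 3 the algorithms. Section 4 proves the rates, Section 5 applies them to split problems, and Section 6 proves the lower bounds.

## 2 | PRELIMINARIES

Throughout, $\mathcal H$ is a real Hilbert space and the following assumptions hold.

**(A1)** $f:\mathcal H\to\mathbb R$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz.

**(A2)** $\Omega=\operatorname{argmin}f$ is nonempty, and the starting point $x_0$ is not in $\Omega$.

We write $f^*=\min f$ and $R=\operatorname{dist}(x_0,\Omega)$.

**Lemma 1** ([24, Theorem 18.15])**.** For all $u,v\in\mathcal H$,
$$\frac1{2L}\|\nabla f(u)-\nabla f(v)\|^2\le f(u)-f(v)-\langle\nabla f(v),u-v\rangle\le\frac L2\|u-v\|^2 .$$

**Lemma 2** ([24, Chapter 5])**.** Let $\{x_n\}$ be Fejér monotone with respect to $\Omega$. It converges weakly to a point of $\Omega$ if all its weak cluster points lie in $\Omega$. It converges in norm if $\inf_n\operatorname{dist}(x_n,\Omega)=0$.

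**Definition 1.** Let $g=\nabla f(x)$, $\lambda>0$ and $x'=x-\lambda g$. We use two tests for this step:
$$\textbf{(P)}\quad \lambda\|g\|^2\le f(x)-f^*,\qquad\qquad \textbf{(D)}\quad \langle\nabla f(x'),g\rangle\ge\tfrac12\|g\|^2 .$$

**Lemma 3.** Let $z\in\Omega$ and $g\neq0$.

(i) Every $\lambda\le1/(2L)$ passes both tests.

(ii) A step passing (P) has the form (3) with a factor in $(0,\frac12]$, and
$$\|x'-z\|^2\le\|x-z\|^2-\lambda(f(x)-f^*).$$

(iii) A step passing (D) has the form (3) with a factor in $(0,1)$. It stops short of the line minimum, $\nabla f(x')\ne0$, and
$$f(x')\le f(x)-\tfrac\lambda2\|g\|^2,\qquad \|x'-z\|^2\le\|x-z\|^2-2\lambda(f(x')-f^*).$$

*Proof.* Part (i) follows from $\|g\|^2\le2L(f(x)-f^*)$ and $\langle\nabla f(x'),g\rangle\ge(1-\lambda L)\|g\|^2$. Convexity gives
$$\|x'-z\|^2\le\|x-z\|^2-2\lambda(f(x)-f^*)+\lambda^2\|g\|^2,$$
which proves (ii). Under (D), the derivative of $f$ along the ray is still negative at $x'$, so $f(x')>f^*$. Moreover,
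$$f(x)-f(x')\ge\lambda\langle\nabla f(x'),g\rangle\ge\tfrac\lambda2\|g\|^2 .$$
These facts give (iii). □

If $g=0$, every step passes both tests and the point does not move.

## 3 | PROPOSED ALGORITHMS

Fix a parameter $\Lambda>0$ and one of the two tests. A *step of length $h$* replaces the current point $x$ by $x-(h/\Lambda)\nabla f(x)$. A *unit step* has length $1$.

---

**Procedure Block($k$)**

1. If $k=0$, return.
2. Run Block($k-1$).
3. If the step of length $1+\rho^{k-2}$ passes the test, take it. Otherwise *reject* it, and instead take a unit step, run Block($k-2$), and take another unit step.
4. Run Block($k-1$).

Unit steps are tested too. If a step of length $1$ or $1+\rho^{-1}=\sqrt2$ fails, the calling algorithm *aborts* at the current point.

---

**Algorithm 1** (test (P)). Run Block($\infty$). This is well defined, because Block($k+1$) begins with Block($k$).

**Algorithm 2** (test (D)). For $k=1,2,\dots$, perform *phase $k$*, which consists of $\lceil\rho^k\rceil$ *rounds*. Each round is a unit step followed by Block($k$).

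**Algorithm 3** (norm-free version). Choose $L_0>0$ and one of Algorithms 1 and 2. In stage $i=0,1,2,\dots$, go through the integers $j\ge1$ with $j^2\le2^i$. For each $j$, start the chosen algorithm from the current point with $\Lambda=2^jL_0$, and stop it after $\lfloor2^i/j^2\rfloor$ steps or when it aborts.

---

We denote by $x_n$ the point reached after $n$ steps. No algorithm stores or returns to an earlier iterate. Without rejections, Block($k$) is the silver schedule with $2^k-1$ steps.

**Lemma 4.** All three algorithms are Fejér monotone with respect to $\Omega$, and under (D) the objective decreases at every step. The lengths in a completed Block($k$) add up to $\rho^k-1$. If $\Lambda\ge3L$, no abort occurs.

*Proof.* Every step taken passes the test, so Lemma 3 gives the first claim. By induction, the replacement in line 3 has total length $1+(\rho^{k-2}-1)+1$, which equals the rejected length. The identity $\rho^2=2\rho+1$ then gives the sum. The last claim follows from $\sqrt2/3<1/2$ and Lemma 3(i). □

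**Remark 1.** Algorithm 1 evaluates $f$ and $\nabla f$ once per step. In Algorithm 2, a successful test supplies the next gradient, and each rejection is followed by a step or an abort. Hence $N$ steps cost at most $2N+3$ gradients. In Algorithm 3, each restart adds at most two more.

## 4 | CONVERGENCE ANALYSIS

In Lemmas 5–8 and in the proofs of Theorems 1 and 2, we assume $\Lambda\ge3L$ and replace $f$ by $f/\Lambda$. Lengths then equal step sizes, the tests are unchanged, and $\nabla f$ is $1$-Lipschitz. For $u\in\mathcal H$, put
$$g_u=\nabla f(u),\qquad u^+=u-g_u,\qquad F_u=f(u)-\tfrac12\|g_u\|^2 .$$
The first inequality of Lemma 1, with constant $1$, becomes
$$F_u\ge F_v+\langle g_v,u^+-v^+\rangle\qquad(u,v\in\mathcal H). \tag{4}$$
In particular, $F_u\ge f^*$.

**Definition 2.** A *run* is a finite sequence of gradient steps from a point $x$ to a point $y$. Its *mass* $m$ is one plus the sum of its lengths. It has *surplus* $S\ge0$ if, for all $u\in\mathcal H$,
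$$2(m-1)(F_y-F_u)+\|y-u^+\|^2+(m^2-1)\|g_y\|^2+S\le\|x-u^+\|^2 . \tag{5}$$

The empty run has mass $1$ and surplus $0$. Taking $u=P_\Omega x$ in (5) gives
$$2(m-1)(f(y)-f^*)+m(m-1)\|g_y\|^2+S\le\operatorname{dist}(x,\Omega)^2 . \tag{6}$$
For $S=0$, inequality (5) is a form of the invariant used in [22, 23]. The surplus will pay for rejections.

**Lemma 5.** Let $0\le\eta<\beta$. Suppose that a step of length $1+\eta$ from $v$ is followed by a run of mass $\beta$ and surplus $S$ that ends at $y$. Put
$$d=v^+-y^+,\qquad\Delta=F_v-F_y,\qquad\delta=\|g_v\|^2-\|g_y\|^2 .$$
Then
$$\beta^2\|g_y\|^2+S\le(\beta-\eta)\Delta+\eta^2\|g_v\|^2, \tag{7}$$
$$\frac{\beta-\eta}{\beta+\eta}\,\|d-(\beta+\eta)g_v\|^2+S\le\beta^2\delta . \tag{8}$$
In particular, $\delta\ge0$.

*Proof.* By (4), $\langle g_y,d\rangle\le\Delta\le\langle g_v,d\rangle$. The run starts at $v^+-\eta g_v$. Apply (5) with $u=v$, and use
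$$\|y-v^+\|^2=\|d-g_y\|^2\ge\|d\|^2-2\Delta+\|g_y\|^2 .$$
This gives
$$\|d\|^2+\beta^2\|g_y\|^2+S\le2\beta\Delta+\eta^2\|g_v\|^2 . \tag{9}$$
With $u=y$, inequality (5) gives
$$\beta^2\|g_y\|^2+S\le\|d\|^2-2\eta\langle g_v,d\rangle+\eta^2\|g_v\|^2 . \tag{10}$$
Averaging (9) and (10), and using $\Delta\le\langle g_v,d\rangle$, proves (7).

Now average (9) and (10) with weights $\beta/(\beta+\eta)$ and $\eta/(\beta+\eta)$. The same bound on $\Delta$ yields
$$\beta^2\|g_y\|^2+S\le-\frac{\beta-\eta}{\beta+\eta}\|d\|^2+2(\beta-\eta)\langle g_v,d\rangle+\eta^2\|g_v\|^2 .$$
Completing the square proves (8). □

**Lemma 6.** Join a run from $x$ to $v$ of mass $\alpha$ and surplus $S_1$, a step of length $1+\eta$, and a run of mass $\beta$ and surplus $S_2$ that ends at $y$. The joined run has mass $m=\alpha+\beta+\eta$. With $\delta$ as in Lemma 5:

(i) if $\alpha=\beta=\rho\eta$, it has surplus $S_1+\rho^2S_2$;

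(ii) if $\eta=0$, it has surplus $S_1+(1+2\alpha/\beta)S_2+\alpha^2\delta$.

*Proof.* Let $v'=v-(1+\eta)g_v$. By (4), $\langle g_v,v-u^+\rangle\ge F_v-F_u+\|g_v\|^2$. Hence
$$\|v'-u^+\|^2\le\|v-u^+\|^2-2(1+\eta)(F_v-F_u)+(\eta^2-1)\|g_v\|^2 .$$
Add (5) for both runs. The result is (5) for the joined run, with $S$ replaced by $S_1+S_2+(\alpha+\eta)X$, where
$$X=2\Delta+(\alpha-\eta)\|g_v\|^2-(\alpha+\eta+2\beta)\|g_y\|^2 .$$
Inequality (7) says that $\Delta\ge(\beta+\eta)\|g_y\|^2+(S_2-\eta^2\delta)/(\beta-\eta)$. Therefore
$$X\ge\Big(\alpha-\eta-\frac{2\eta^2}{\beta-\eta}\Big)\delta+\frac{2S_2}{\beta-\eta}.$$
This proves (ii). In case (i), the coefficient of $\delta$ vanishes, and the total coefficient of $S_2$ is $1+2(\rho+1)/(\rho-1)=\rho^2$. □

By an *execution* of Block($k$) we mean any run generated by its recursion in which only failing steps are rejected. We allow a failing step to be taken, because the proof of Theorem 1 needs this freedom. Rejections occur only at levels $k\ge2$.

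Define the *weight* $W$ of an execution recursively, with $W=0$ for $k=0$. Let $W_1,W_2,W_3$ be the weights of the sub-blocks in lines 2, 3 and 4, respectively. Set
$$W=\begin{cases}W_1+\rho^2W_3,&\text{if the step in line 3 is taken},\\ W_1+\rho W_2+(\rho+2)W_3+\rho^k,&\text{if it is rejected}.\end{cases} \tag{11}$$
Finally, put $\pi(v)=\frac14(f(v)-f^*)$ under test (P), and $\pi(v)=\frac19\|g_v\|^2$ under test (D).

**Lemma 7.** Consider an execution of Block($k$) that ends at $y$. Let $\theta\ge0$ satisfy $\theta\le\pi(v)$ at every point $v$ where a step is rejected. Then the execution has surplus $\theta W$. Moreover, $\|g_v\|\ge\|g_y\|$ at every such point.

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Let $v$ be the point reached after line 2. If the step in line 3 is taken, Lemma 6(i) gives the surplus, and Lemma 5 gives $\|g_v\|\ge\|g_y\|$. Both claims follow.

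Suppose that the step is rejected, and write $s=\rho^{k-2}\ge1$. What follows $v$ is a unit step and then the run
$$\text{Block}(k-2),\quad\text{unit step},\quad\text{Block}(k-1).$$
By Lemma 6(ii), this run has mass $\beta=(1+\rho)s=\sqrt2\,\rho^{k-1}$ and surplus $\theta\big(W_2+(1+2/\rho)W_3\big)$. A second application of Lemma 6(ii), with $\alpha=\rho^{k-1}$, gives the whole execution the surplus
$$\theta\big(W_1+\rho W_2+(\rho+2)W_3\big)+\rho^ks\delta,\qquad\delta=\|g_v\|^2-\|g_y\|^2 .$$
By Lemma 5, the gradient norm at the end of each sub-block is at least $\|g_y\|$. Together with the induction hypothesis, this proves the second claim.

It remains to show that $s\delta\ge\pi(v)$. Lemma 5 with $\eta=0$ gives
$$\Delta\ge\beta\|g_y\|^2=\beta(\|g_v\|^2-\delta),\qquad\|d-\beta g_v\|^2\le\beta^2\delta . \tag{12}$$

*Test (P).* Failure means $f(v)-f^*<(1+s)\|g_v\|^2$. Hence
$$\Delta\le F_v-f^*<(s+\tfrac12)\|g_v\|^2\le\tfrac32s\|g_v\|^2 .$$
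Since $\beta>3s$, (12) gives $\delta\ge\frac12\|g_v\|^2$. As $1+s\le2s$, we obtain $s\delta\ge\frac14(f(v)-f^*)$.

*Test (D).* Let $t=v^+-sg_v$ be the trial point, so that $\langle g_t,g_v\rangle<\frac12\|g_v\|^2$. By (4),
$$F_v-F_t\le s\|g_v\|^2+\langle g_v,g_t\rangle,\qquad F_t-F_y\le\langle g_t,d-sg_v-g_t\rangle .$$
Adding these inequalities gives
$$\begin{aligned}\Delta&\le s\|g_v\|^2+(\beta-s+1)\langle g_v,g_t\rangle+\langle g_t,d-\beta g_v\rangle-\|g_t\|^2\\&\le\tfrac12(\beta+s+1)\|g_v\|^2+\tfrac14\|d-\beta g_v\|^2 .\end{aligned}$$
With (12), this yields
$$\tfrac12(\beta-s-1)\|g_v\|^2\le(\beta+\beta^2/4)\,\delta .$$
Here $\beta-s-1\ge\sqrt2\,s$ and $\beta+\beta^2/4\le6.33s^2$. Thus $\|g_v\|^2\le9s\delta$. □

The weights in (11) are large enough to control the number of extra steps.

**Lemma 8.** An execution of Block($k$) with $n$ steps and weight $W$ satisfies
$$n+1\le2^k\Big(1+\sqrt{W/\rho^k}\Big)\qquad\text{and}\qquad n+1\le\rho^k .$$

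*Proof.* The second bound holds because every length is at least $1$. For the first, let $c=2/\sqrt\rho$. We prove $n+1-2^k\le c^k\sqrt W$ by induction, starting from the trivial case $k=0$. The quantity $n+1$ is additive over the sub-blocks.

If the step in line 3 is taken, the Cauchy–Schwarz inequality gives
$$n+1-2^k\le c^{k-1}\big(\sqrt{W_1}+\sqrt{W_3}\big)\le c^k\sqrt W\,\Big(\frac{\rho+\rho^{-1}}4\Big)^{1/2}.$$
If it is rejected, then, writing $2^{k-2}=\frac14c^k\sqrt{\rho^k}$,
$$\begin{aligned}n+1-2^k&\le c^{k-1}\sqrt{W_1}+c^{k-2}\sqrt{W_2}+c^{k-1}\sqrt{W_3}+\tfrac14c^k\sqrt{\rho^k}\\&\le c^k\sqrt W\,\Big(\frac\rho4+\frac\rho{16}+\frac{\rho}{4(\rho+2)}+\frac1{16}\Big)^{1/2}.\end{aligned}$$
The two expressions in parentheses are less than $0.71$ and $0.96$, respectively. □

**Theorem 1.** Assume (A1), (A2) and $\Lambda\ge3L$. For every $N\ge1$, Algorithm 1 satisfies
$$\min_{n\le N}f(x_n)-f^*\le\frac{24\,\Lambda R^2}{N^{p}} .$$

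*Proof.* Fix $k\ge1$ and let $\varepsilon=4R^2\rho^{-k}$. Consider the execution of Block($k$) that follows Algorithm 1 until an iterate with $f-f^*\le\varepsilon$ appears, and makes no new rejection from then on.

All its rejections occur at points where $\pi\ge\varepsilon/4$. Lemma 7 and (6) give $\varepsilon W/4\le R^2$, that is, $W\le\rho^k$. By Lemma 8, the execution has fewer than $2^{k+1}$ steps. By (6), its last point satisfies
$$f-f^*\le\frac{R^2}{2(\rho^k-1)}\le\varepsilon .$$
It agrees with Algorithm 1 up to the first point with this property. Hence
$$\min_{n<2^{k+1}}f(x_n)-f^*\le4R^2\rho^{-k}.$$

For $N\ge4$, choose $k$ with $2^{k+1}\le N<2^{k+2}$. Then $4\rho^{-k}\le4\rho^2N^{-p}\le24N^{-p}$. For $N<4$, use $f(x_0)-f^*\le R^2/2$. □

**Theorem 2.** Assume (A1), (A2) and $\Lambda\ge3L$. Every step of Algorithm 2 has the properties in Lemma 3(iii), and for every $N\ge1$,
$$f(x_N)-f^*\le\frac{170\,\Lambda R^2}{N^{q}} .$$

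*Proof.* The first assertion holds because every step passes (D). In particular, no gradient along the trajectory vanishes.

*Step 1: the cost of a round.* Let a round of phase $k$ go from $v$ to $y$, and put $\ell=\ln(\|g_v\|^2/\|g_y\|^2)$. Lemma 7 with $\theta=0$ shows that the gradient norm at every rejection point is at least $\|g_y\|$. We may therefore apply it with $\theta=\|g_y\|^2/9$. By (8), $\ell\ge0$ and
$$W\le9\rho^{2k}(e^\ell-1).$$
If $\ell\le1$, then $e^\ell-1\le1.72\ell$. By Lemma 8, the number of steps in the round is at most
$$2^k\big(1+4\sqrt{\rho^k\ell}\big)\le2^k(3+2\rho^k\ell). \tag{13}$$
The last bound also holds when $\ell>1$, since a round has at most $\rho^k$ steps.

*Step 2: the progress of a phase.* By Lemma 6(ii), the trajectory from $x_0$ to the end of any round has surplus $0$. At the end of phase $k$, its mass exceeds $\rho^{2k}$ by at least one. There, (6) gives
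$$f-f^*\le R^2\rho^{-2k},\qquad\|\nabla f\|\le R\rho^{-2k}. \tag{14}$$
Both bounds also hold at $x_0$ with $k=0$.

*Step 3: summation.* Fix $K\ge0$, and let $N_K$ be the first index at which $f-f^*\le R^2\rho^{-2K}$. By (14), it is reached by the end of phase $K$. Convexity and Fejér monotonicity give $f(x_n)-f^*\le R\|\nabla f(x_n)\|$. Thus $\|\nabla f(x_n)\|>R\rho^{-2K}$ for $n<N_K$.

Consider the rounds of a phase $k\le K$ that end before index $N_K$. Their values of $\ell$ telescope, and by (14) their sum is at most $4(K-k+1)\ln\rho$. There are at most $\frac43\rho^k$ such rounds. By (13), they contain at most $12(K-k+1)(2\rho)^k$ steps. The one remaining round has at most $\rho^K$ steps. Therefore
$$N_K\le\rho^K+12\sum_{k=1}^K(K-k+1)(2\rho)^k\le20(2\rho)^K .$$

For $N\ge20$, choose $K$ with $20(2\rho)^K\le N<20(2\rho)^{K+1}$. Since $f(x_n)$ decreases and $(2\rho)^q=\rho^2$,
$$f(x_N)-f^*\le R^2\rho^{-2K}\le\rho^2(20/N)^qR^2\le170R^2N^{-q}.$$
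For $N<20$, use $f(x_N)-f^*\le R^2/2$. □

Every step taken is safe for every value of $\Lambda$. A wrong guess of $L$ therefore costs only time, and a standard grid search removes the need to know $L$.

**Theorem 3.** Assume (A1), (A2) and $0<L_0\le L$. Put $J=\lceil\log_2(3L/L_0)\rceil$. For every $N\ge1$, Algorithm 3 satisfies
$$\min_{n\le N}f(x_n)-f^*\le144\,LR^2\Big(\frac{16J^2}N\Big)^p\quad\text{when it uses Algorithm 1},$$
$$f(x_N)-f^*\le1020\,LR^2\Big(\frac{16J^2}N\Big)^q\quad\text{when it uses Algorithm 2}.$$
Here, and in Theorems 1 and 2, $\{x_n\}$ converges weakly to a point of $\Omega$.

*Proof.* For $N<8J^2$, the bounds follow from $f(x_0)-f^*\le LR^2/2$. Otherwise choose $i$ with $2^{i+2}\le N<2^{i+3}$. Stages $0,\dots,i$ take fewer than $2^{i+2}$ steps.

Stage $i$ contains the call with $j=J$, for which $3L\le\Lambda\le6L$. This call does not abort, and it takes $\lfloor2^i/J^2\rfloor\ge N/(16J^2)$ steps. By Lemma 4, it starts within distance $R$ of $\Omega$. Theorems 1 and 2 give the two bounds; for the second we also use that later steps decrease $f$.

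For weak convergence, it suffices by Lemma 2 and weak lower semicontinuity to show that $f(x_n)\to f^*$. Under (D) this is already proved. Under (P), Lemma 1 gives
$$f(x_{n+1})-f(x_n)\le\tfrac L2\|x_{n+1}-x_n\|^2\le\tfrac L2\lambda_n(f(x_n)-f^*).$$
The right side is summable by Lemma 3(ii), so $f(x_n)$ converges. Its infimum is $f^*$, and the sequence becomes constant if it attains $f^*$. Hence its limit is $f^*$. □

**Remark 2.** Only calls with $j<J$ can abort, and the first $N$ steps lie in $O(\log(JN))$ stages. Algorithm 3 therefore uses at most $2N+O(J\log(JN))$ gradients for $N$ steps.

## 5 | THEORETICAL APPLICATIONS

In this section $A:\mathcal H_1\to\mathcal H_2$ is bounded and linear, and Algorithm 3 is run with $L_0=1$. The quantities
$$L=1+\|A\|^2,\qquad J=\lceil\log_2(3L)\rceil$$
appear only in the bounds. All implied constants are absolute.

### 5.1 | Split feasibility problems

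**Theorem 4.** Suppose that (1) is consistent, and apply Algorithm 3 to (2). Until a solution is reached, every step has the form
$$x_{n+1}=x_n-\sigma_n\frac{\|(I-P_C)x_n\|^2+\|(I-P_Q)Ax_n\|^2}{\|d_n\|^2}\,d_n,$$
where $d_n=(I-P_C)x_n+A^*(I-P_Q)Ax_n$ and $\sigma_n\in(0,1)$. The sequence is Fejér monotone and converges weakly to a solution.

With Algorithm 1, $\min_{n\le N}f(x_n)=O\big(LR^2(J^2/N)^p\big)$. With Algorithm 2, $f(x_n)$ decreases and $f(x_N)=O\big(LR^2(J^2/N)^q\big)$.

*Proof.* The function (2) satisfies (A1), its gradient at $x_n$ is $d_n$, and $f^*=0$. Apply Lemma 3 and Theorem 3. □

**Corollary 1.** Suppose in addition that $f\ge\frac\mu2\operatorname{dist}(\cdot,\Omega)^2$ on the closed ball with center $P_\Omega x_0$ and radius $R$, for some $\mu>0$. Use Algorithm 1 in Algorithm 3, and restart from the current point whenever $f$ has halved. Then each halving takes $O\big(J^2(L/\mu)^{1/p}\big)$ steps, where $1/p\approx0.7864$, and $\{x_n\}$ converges in norm. Neither $\mu$ nor $\|A\|$ is used.

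*Proof.* All iterates stay in the ball. A restart point $x$ satisfies $\operatorname{dist}(x,\Omega)^2\le2f(x)/\mu$. Theorem 3 gives the count, and Lemma 2 gives norm convergence. □

**Remark 3.** It matters that $C$ enters through (2). In the projected form of [4, 8], the step size equals $\sigma_n$ when $A=I$. Let $C$ and $Q$ be lines through the origin at an angle $\phi$ with $\sin^2\phi=1/(2N)$, and let $x_0\in C$. Then $x_{n+1}=(1-\sigma_n/(2N))x_n$. For all factors in $(0,1)$ and all $n\le N$, this gives $\operatorname{dist}(x_n,Q)^2\ge R^2/(8N)$.

### 5.2 | Split variational inclusion problems with subdifferentials

Let $B_i=\partial\varphi_i$, where $\varphi_i$ is proper, convex and lower semicontinuous on $\mathcal H_i$. Fix $\gamma>0$ and put $T_i=(I+\gamma B_i)^{-1}$.

**Theorem 5.** Suppose that the problem $0\in B_1x$, $0\in B_2(Ax)$ is consistent. Run Algorithm 3 with Algorithm 2, using $(I-T_1)x+A^*(I-T_2)Ax$ as the gradient. The iterates are Fejér monotone, converge weakly to a solution, and satisfy
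$$\|(I-T_1)x_N\|^2+\|(I-T_2)Ax_N\|^2=O\big(LR^2(J^2/N)^q\big).$$
Only $T_1$, $T_2$, $A$ and $A^*$ are evaluated.

*Proof.* The Moreau envelope $e_i(x)=\min_y\{\gamma\varphi_i(y)+\frac12\|x-y\|^2\}$ is convex. It has the $1$-Lipschitz gradient $I-T_i$, and its minimizers are the zeros of $B_i$ [24, Chapter 12]. Let $f=e_1+e_2\circ A$. By consistency, $f^*=\min e_1+\min e_2$ and $\Omega$ is the solution set. By Lemma 1, the left side of the estimate is at most $2(f(x_N)-f^*)$. Apply Theorem 3. □

## 6 | WORST-CASE EXAMPLES

Both examples are consistent SFPs in which $C$ is the whole space, so $f(x)=\frac12\operatorname{dist}(Ax,Q)^2$. As in classical lower bounds [21], the iterates meet new coordinates one after another. Each instance is fixed before the steps are chosen, so the bounds cover adaptive and random rules.

**Theorem 6.** Let $0<\sigma\le1$ and $N\ge1$. There are a matrix $A$ on $\mathbb R^{N+2}$, a polyhedral cone $Q$ and a point $x_0\notin\Omega$ such that, for every choice of $\sigma_n\in[\sigma,2]$, iteration (3) satisfies
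$$\min_{n\le N}f(x_n)\ge\frac{\sigma^2\|A\|^2R^2}{4000\,N}.$$

*Proof.* Put
$$\gamma=\frac\sigma{18},\qquad\varepsilon=\frac\sigma{\sqrt{54}},\qquad\omega=\frac1{6N}.$$
Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. Let $\Gamma$ be the tridiagonal matrix with diagonal entries $1$ and adjacent entries $-\gamma$. Its spectrum lies in $[\frac89,\frac{10}9]$. Define
$$A=\operatorname{diag}\big(\varepsilon\sqrt\omega,\ \Gamma^{1/2}\big),\qquad Q=\Big\{(a,v):a+\varepsilon\sum_j(v_j)_+\le0\Big\},\qquad x_0=A^{-1}(\varepsilon,\gamma e_0).$$
The origin is a solution. Hence $R^2\le6N+1$ and $\|A\|^2R^2\le8N$.

We claim that, for $n\le N$, there are $u_0,\dots,u_{n-1}\in[\sigma/3,3]$ such that
$$Ax_n=(\varepsilon b,v),\qquad b=1-\omega\sum_{j=0}^{n-1}u_j,\qquad v=\gamma e_0-\sum_{j=0}^{n-1}u_j\Gamma e_j . \tag{15}$$
This holds for $n=0$. Assume it for some $n\le N$, and set $u_{-1}=1$. Then $b\in[\frac12,1]$, and
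$$v_n=\gamma u_{n-1}\in[\varepsilon^2,\tfrac16],\qquad v_j=0\ \ (j>n),\qquad v_j\le6\gamma-\tfrac\sigma3=0\ \ (j<n).$$

The half-space $\{(a,w):a+\varepsilon w_n\le0\}$ contains $Q$. The projection of $Ax_n$ onto it is $Ax_n-r$, where
$$r=\frac{\varepsilon(b+v_n)}{1+\varepsilon^2}\,(1,\varepsilon e_n).$$
The $e_n$-coordinate of this projection is $(v_n-\varepsilon^2b)/(1+\varepsilon^2)\ge0$, so the projection lies in $Q$. Consequently $r=(I-P_Q)Ax_n$, and
$$f(x_n)=\frac{\varepsilon^2(b+v_n)^2}{2(1+\varepsilon^2)}\ge\frac{\varepsilon^2}9=\frac{\sigma^2}{486}. \tag{16}$$

Since $AA^*=\operatorname{diag}(\omega\varepsilon^2,\Gamma)$, iteration (3) gives
$$Ax_{n+1}=Ax_n-u_n(\omega\varepsilon,\Gamma e_n),\qquad u_n=\sigma_n\frac{b+v_n}{1+\omega}\in\Big[\frac\sigma3,3\Big].$$
This proves (15). The theorem follows from (16) and $\|A\|^2R^2\le8N$. □

Thus the small factors used by our algorithms are necessary. A rule with $\sigma_n\le2$ and uniform error bound $O(\|A\|^2R^2N^{-1-a})$, $a>0$, must on some problem use a factor $O(N^{-a/2})$ within its first $N$ steps.

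**Theorem 7.** There is an absolute constant $c>0$ with the following property. For every $N\ge1$, there are a consistent SFP of dimension $O(N)$ with polyhedral $Q$ and a point $x_0\notin\Omega$ such that
$$f(x_N)\ge c\,\|A\|^2R^2N^{-4/3}$$
for every sequence $x_{n+1}=x_n-\lambda_n\nabla f(x_n)$ with
$$\lambda_n>0,\qquad\langle\nabla f(x_{n+1}),\nabla f(x_n)\rangle\ge0 . \tag{17}$$

*Proof.* Let $M=\lceil100N^{2/3}\rceil$ and $\vartheta=M^{-1/2}$. Let $\mu_0,\dots,\mu_N$ be the extremal points of the Chebyshev polynomial of degree $N$, mapped affinely onto $[1/M,1]$. For $x=(t,\xi,\zeta)\in\mathbb R\times\mathbb R^M\times\mathbb R^{N+1}$, set
$$f(x)=\psi(t)+\frac12\sum_{i=1}^Mr_i^2+\frac12\sum_{j=0}^N\mu_j\zeta_j^2,$$
$$\psi(t)=\frac{(2M^2-t)^2}{4M^2},\qquad r_i=\big(\vartheta(t-iM)-\xi_i\big)_+ .$$
This is $\frac12\operatorname{dist}(Ax,Q)^2$, where $Q$ is a product of points and half-lines and
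$$Ax=\Big(\frac t{\sqrt2M},\ (\vartheta t-\xi_i)_i,\ (\sqrt{\mu_j}\,\zeta_j)_j\Big),\qquad\|A\|^2\le3 .$$

Start from $t=0$, $\xi=0$ and $\zeta_j=1$. The point $t=2M^2$, $\xi_i=2\vartheta M^2$, $\zeta=0$ is a solution, so $R^2\le9M^4$. By (17) and convexity, $f(x_n)\le f(x_0)\le2M^2$. Hence $|\psi'(t_n)|=\sqrt{\psi(t_n)}/M\le\sqrt2$.

*Step 1: a single step cannot advance far.* Put $\bar t_n=\max_{l\le n}t_l$. We show that if $\bar t_n\le M^2$, then
$$\bar t_{n+1}\le\bar t_n+3\min\{\lambda_n,M\}. \tag{18}$$
Write $\lambda=\lambda_n$, and let $r_i$ and $\hat r_i$ be the values at $x_n$ and $x_{n+1}$. Put $a=-\psi'(t_n)-\vartheta\sum_ir_i\le\sqrt2$. The step adds $\lambda a$ to $t$ and $\lambda r_i$ to $\xi_i$. So (18) is clear unless $a>0$ and $\lambda\ge M$, which we now assume.

The $\zeta$-coordinates contribute $\sum_j\mu_j^2\zeta_j^2(1-\lambda\mu_j)\le0$ to the inner product in (17). Therefore
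$$\sum_i(\vartheta a-r_i)\hat r_i\le-a\psi'(t_{n+1})\le\sqrt2\,a .$$
A term of this sum can be negative only if $w=r_i-\vartheta a>0$. In that case $\hat r_i=(\vartheta a-(\lambda-1)w)_+$, and the term is at least $-\vartheta^2a^2/(4(\lambda-1))$. The negative terms thus total at least $-a/2$, so every term is at most $2a$.

Let $i\ge1$ be the smallest index with $iM\ge\bar t_n$. Up to time $n$ we have $r_i=\xi_i=0$, so the $i$th term equals $\vartheta^2a(t_{n+1}-iM)_+$. It follows that $t_{n+1}\le iM+2M\le\bar t_n+3M$. This proves (18).

*Step 2: there cannot be many long steps.* Suppose that $t_n>M^2$ for some $n\le N$, and take the first such $n$. Let $P(\mu)=\prod_{l<n}(1-\lambda_l\mu)$. By (18), $\sum_{l<n}\min\{\lambda_l/M,1\}\ge M/3$. Since $1+s\ge2^{\min\{s,1\}}$ for $s\ge0$,
$$P(-1/M)\ge2^{M/3}.$$

On the other hand, $\zeta_j=P(\mu_j)$ at time $n$, so $f(x_n)\le2M^2$ gives $|P(\mu_j)|\le2M^{3/2}$. Interpolate $P$ at the nodes $\mu_j$. At $-1/M$ the Lagrange basis polynomials alternate in sign. The sum of their absolute values is therefore the absolute value of the transformed Chebyshev polynomial there. Thus
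$$P(-1/M)\le2M^{3/2}\cosh\Big(N\operatorname{arcosh}\frac{M+3}{M-1}\Big)\le2M^{3/2}e^{3N/\sqrt M}\le2M^{3/2}e^{0.003M}.$$
For $M\ge100$, the two estimates contradict each other.

Hence $t_N\le M^2$, and
$$f(x_N)\ge\frac{M^2}4\ge\frac{\|A\|^2R^2}{108M^2}.$$
Since $M\le101N^{2/3}$, the theorem follows. □

**Remark 4.** Condition (17) holds for Algorithm 2, and for exact line search with arbitrary relaxation factors in $(0,1]$. The expected rate $O(N^{-27/20})$ reported in [19] for unrestricted random steps is faster than $N^{-4/3}$. Theorem 7 shows that any gradient method attaining it must sometimes pass the line minimum.

## 7 | CONCLUSION

On smooth convex problems with a minimizer, the relaxation factor of the self-adaptive step size can improve the worst-case order by itself. Fejér monotonicity is compatible with the silver exponent $p$ for the best iterate, and descent at every step is compatible with the exponent $q$ for the last iterate. Neither needs the operator norm. The usual assumption that the factors stay above a fixed positive number excludes any such improvement.

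We have not shown that $p$ or $q$ is optimal. The best exponent for steps that never pass the line minimum lies in $[q,4/3]$. Our proofs also use a convex objective, so they do not cover split inclusions with general monotone operators.
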